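# The Tilted Seesaw: Learning Rate Decay Accelerates Normalized SGD Past the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

The Seesaw scheduler exchanges learning rate decay for a batch ramp. It rests on an analysis of normalized SGD (NSGD) in which noise dominates the gradient norm. At larger batch sizes, existing theory places the effective step of NSGD at the edge of stability $2/\lambda_1$, and decay serves only to shrink an oscillation.

We prove that decay also tilts this oscillation, so that long and short effective steps alternate. For Gaussian linear regression with a simple top eigenvalue, we derive a scalar differential equation for the mean effective step, with a dimension-free error bound. Under slow geometric schedules that the variance-dominated analysis classifies as divergent, NSGD approaches the fastest stable two-step cycle for the unknown spectrum, from almost every initialization. Its mean step is at least $4/\lambda_1$. When the top eigenvalue is well separated, we obtain a new equivalence: with $N$ samples and the learning rate fixed as a function of the data consumed, the risk outside the top direction is asymptotically independent of the batch size throughout $N^{1/2}\ll B\ll N^{3/4}$.

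## 1 Introduction

Batch ramps shorten training by reducing the number of serial steps. Meterez et al. (2025) derive one from NSGD, which moves a distance $\eta_t$ against the stochastic gradient. NSGD is therefore SGD with an *effective step* $\gamma_t$, equal to $\eta_t$ divided by the gradient norm. In linear regression with covariance $H$, noise variance $\sigma^2$ and batch size $B_t$, their variance-dominated assumption gives

$$\gamma_t\approx\frac{\eta_t\sqrt{B_t}}{\sigma\sqrt{\operatorname{Tr}H}}.\tag{1}$$

Suppose $\eta$ is repeatedly divided by $\alpha$ while $B$ is multiplied by $\beta$. Then (1) stays bounded only if $\alpha\ge\sqrt\beta$, and Seesaw is the case of equality.

Formula (1) cannot persist once it exceeds $2/\lambda_1$, where $\lambda_1$ is the top eigenvalue of $H$. For large batches, Meterez et al. give a one-dimensional example in which the iterates oscillate with amplitude of order $\eta$, and they hypothesize that no ramp can then replace decay. This leaves open how the schedule affects progress in all the other directions: *when noise no longer dominates the gradient norm, what step size does NSGD actually take?*

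### 1.1 Theoretical Contributions

The answer depends on how fast the learning rate is falling. Formal statements are in Section 4.

**Theorem (Informal version of Theorem 1 and Corollary 1).** *For slow schedules with large batches, the mean of two consecutive effective steps follows an explicit scalar ODE. For geometric decay, its limit is $2/\lambda_1$ if $\alpha>\sqrt\beta$. If $1<\alpha<\sqrt\beta$, its limit is*

$$\frac1{\max_i\lambda_i(1-\lambda_i/\lambda_1)}\ \ge\ \max\Big\{\frac4{\lambda_1},\frac1{\lambda_2}\Big\},$$

*which is the largest mean step of any stable two-periodic schedule. A batch ramp without decay never increases the mean step.*

**Theorem (Informal version of Theorem 2).** *If the top eigenvalue is well separated and $N^{1/2}\ll B\ll N^{3/4}$, then after a transient every second step obeys (1) with $\eta_t$ replaced by $\sqrt{\eta_t^2-\eta_{t+1}^2}$ and with $\lambda_1$ removed from the trace. As a result, the batch size can be ramped through this range with no adjustment of the learning rate.*

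## 2 Related Work

**Batch size schedules.** The square-root rule behind (1) is studied by Malladi et al. (2022) and Meterez et al. (2025). Bordelon and Mori (2026) and Wang et al. (2026) optimize ramps for SGD with stable steps. The exponents $1/2$ and $3/4$ are the classical batch size limits for SGD without and with acceleration (Cotter et al., 2011). In the setting of Theorem 2, a monotone learning rate reaches the second exponent without momentum.

**Normalized methods at the edge of stability.** The edge of stability was documented by Cohen et al. (2021). The closest results to ours all use a constant learning rate. Arora, Li and Panigrahi (2022) prove that noiseless normalized gradient descent on a quadratic converges to one of a family of two-cycles along the top eigenvector. We use their theorem, and determine how noise and scheduling move the iterates through that family. Lavie, Lauditi and Pehlevan (2026) use dynamical mean-field theory to show that the stationary effective step saturates at $2/\lambda_1$, after which larger batches bring no gain. The preprint arXiv:2612.12284 finds the same speed on the symmetric cycle in a valley. Our results show that this ceiling does not survive decay. The geometry of Theorem 2 is a quadratic version of the river valley of Wen et al. (2024).

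**Long steps.** Chebyshev steps go back to Young (1953). Long-step schedules have since been designed for stability (Agarwal et al., 2021), for bimodal spectra (Oymak, 2021) and for noisy gradients (Bai and Zhou, 2026; Tyurin et al., 2026). These schedules are computed from curvature bounds. Long steps also arise from the dynamics of line-search rules (van den Doel and Ascher, 2012). Here they arise from decay alone.

## 3 Long Steps from Decay: The Mechanism

Apart from Lemma 1, this section only gives intuition. From now on we set $\lambda_1=1$. Rescaling the loss does not change the NSGD iterates, so this just measures effective steps in units of $1/\lambda_1$.

Consider the one-dimensional example $x_{t+1}=x_t-\eta_t\operatorname{sign}(x_t)$, and let $a_t=|x_t|<\eta_t$. Then

$$a_t+a_{t+1}=\eta_t,\qquad a_{t+2}=a_t-(\eta_t-\eta_{t+1}).$$

This passage to differences is familiar from greedy signed harmonic sums (Bettin et al., 2020). Both turning points move inward at the same speed, so the nearer one approaches the minimizer while $\eta_t$ is still large. With $q=a_t/\eta_t$, the two effective steps are about $1/q$ and $1/(1-q)$. Their mean is

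$$\bar h(q)=\frac1{2q(1-q)}\ge2,$$

and it grows as the cycle tilts.

### 3.1 Extension to Noisy Gradients

In higher dimension, a part $D_t$ of the squared step length is spent on the other coordinates, so that $a_t+a_{t+1}=\sqrt{\eta_t^2-D_t}$. The longer effective step spends more, which pushes the cycle back toward symmetry. The near turning point stops moving when

$$D_t-D_{t+1}=\eta_t^2-\eta_{t+1}^2.$$

In a strongly tilted cycle $D_{t+1}$ is negligible, and the other coordinates receive a normalized step of length $\sqrt{\eta_t^2-\eta_{t+1}^2}$.

### 3.2 Achievable Speedups

The stability of the other coordinates limits the tilt. Put

$$\mu_i=\lambda_i(1-\lambda_i),\qquad h^\star=\frac1{\max_i\mu_i}\ge\max\{4,1/\lambda_2\}.$$

**Lemma 1 (Fastest two-cycle).** *If $|(1-\gamma\lambda_i)(1-\gamma'\lambda_i)|\le1$ for all $i$, then $(\gamma+\gamma')/2\le h^\star$. Equality is attained, exactly when $\gamma+\gamma'=\gamma\gamma'=2h^\star$.*

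*Proof.* The upper constraint at $\lambda_1=1$ gives $\gamma\gamma'\le\gamma+\gamma'$. The lower constraint at $\lambda_i$ then gives
$$2\ge(\gamma+\gamma')\lambda_i-\gamma\gamma'\lambda_i^2\ge(\gamma+\gamma')\mu_i.$$
Equality forces $\gamma\gamma'=\gamma+\gamma'$. This pair is real because $h^\star\ge 4$, and its multipliers $1-2h^\star\mu_i$ lie in $[-1,1]$. ∎

If $1/2$ is an eigenvalue, the optimal pair is the Chebyshev pair $4\pm2\sqrt2$. For $\lambda_i=i^{-2}$ we get $h^\star=16/3$, which is $8/3$ times the edge of stability.

## 4 Theoretical Analysis

**Setup and notation.** Features are $z\sim\mathcal N(0,H)$. Labels are $\langle w^\star,z\rangle$ plus independent $\mathcal N(0,\sigma^2)$ noise, and the loss is half the squared error. In an eigenbasis,

$$H=\operatorname{diag}(1,\Lambda),\qquad 1=\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0,\qquad d\ge2.$$

Write $u_t=w_t-w^\star=(x_t,y_t)$, with $x_t$ the top coordinate. Let $g_t$ be the gradient on $B_t$ fresh samples. NSGD is

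$$u_{t+1}=u_t-\gamma_tg_t,\qquad\gamma_t=\eta_t/|g_t|.$$

We treat two versions together.

- In *sample NSGD*, $|v|=\|v\|$, and we set $\iota=0$.
- In *population NSGD*, the version of Meterez et al., $|v|=(\mathbb E\|v\|^2)^{1/2}$, and we set $\iota=1$.

Define

$$a_t=|x_t|,\qquad m_{t,i}=|y_{t,i}|^2,\qquad R_t=\sum_{i\ge2}\lambda_im_{t,i},\qquad h_t=\frac{\gamma_t+\gamma_{t+1}}2.$$

These quantities are deterministic for population NSGD. The excess risk, or its expectation in the population case, is $(a_t^2+R_t)/2$. We write $f\ll g$ for $f/g\to0$.

### 4.1 Main Results

**Assumption 1 (Slow schedule).** For $0\le t\le\bar sT$, we have $\eta_t=\eta(t/T)$ and $B_t=\lceil T\,b(t/T)\rceil$, where $\eta\in C^2$ and $b\in C^1$ are positive on $[0,\bar s]$.

In this scaling the batch size is of order $\sqrt N$, and (1) would predict a step of order $\sqrt T$. The true step is governed by

$$\dot h=\frac{h(h-2)}{2\eta^2}\Big(-\frac{d\eta^2}{ds}-\frac{\Psi(h,\eta)}b\Big),\qquad
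\Psi=\sum_{i\ge2}\frac{4h^2\sigma^2\mu_i+2h\eta^2\lambda_i^2}{1-h\mu_i}+4\iota h\eta^2.\tag{2}$$

Solutions starting in $[2,h^\star)$ stay there, because $2$ is an equilibrium and $\Psi\to\infty$ as $h\uparrow h^\star$.

**Theorem 1 (Effective step past the edge).** *Let Assumption 1 hold. Suppose that $q_0=a_0/\eta_0\in(0,1)$ and $\bar h(q_0)<h^\star$, and let $h$ solve (2) with $h(0)=\bar h(q_0)$. Let $K$ be an upper bound for*

$$\bar s,\ \ \sigma,\ \ \operatorname{Tr}H,\ \ \frac1{1-\lambda_2},\ \ \|\eta\|_{C^2},\ \ \|b\|_{C^1},\ \ \sup_s\max\Big\{\frac1\eta,\ \frac1b,\ h,\ \frac1{1-h/h^\star}\Big\}.$$

*There is a constant $C=C(K)$ such that, if $R_0\le1/C$ and $T\ge C$, then*

$$|h_t-h(t/T)|+R_t\le C\,(R_0+T^{-1/4})\qquad\text{for all even }t\le\bar sT-2.$$

*This holds deterministically for population NSGD, and with probability at least $1-CT^{-1/2}$ for sample NSGD.*

The only term of (2) that can increase $h$ is the decay of $\eta$. A batch ramp weakens the restoring term $\Psi/b$, but cannot change its sign. The next result removes the condition on the starting point.

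**Corollary 1 (Geometric schedules).** *Fix $H$, $\sigma>0$ and profiles as in Assumption 1. For almost every $w_0$, there is an initial value $h(0)\in(2,h^\star)$ such that $h_t\to h(s)$ in probability whenever $T\to\infty$, $t$ is even and $t/T\to s\in(0,\bar s)$.*

*If $\eta=\eta_0\alpha^{-s}$ and $b=b_0\beta^s$ with $\alpha>1$, then*

$$\lim_{s\to\infty}h(s)=\begin{cases}2,&\alpha>\sqrt\beta,\\[2pt] \max\{2,\ G^{-1}(\eta_0^2b_0\sigma^{-2}\log\alpha)\},&\alpha=\sqrt\beta,\\[2pt] h^\star,&\alpha<\sqrt\beta,\end{cases}$$

*where $G(h)=2h^2\sum_{i\ge2}\mu_i/(1-h\mu_i)$ increases from $0$ to $\infty$ on $[0,h^\star)$.*

The Seesaw line $\alpha=\sqrt\beta$ thus remains a phase boundary. On its aggressive side, NSGD approaches the optimal cycle of Lemma 1 without being given any eigenvalue, while its excess risk stays below $\eta_t^2/2+o(1)$.

Since Theorem 1 is dimension-free, it also covers directions that are learned only on the time scale of the run. Under population NSGD, the mean error in a direction with eigenvalue $\kappa/T$ contracts by about $\exp(-\kappa\int_0^s h)$. Steps of size at most $2$ give at best $\exp(-2\kappa s)$.

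### 4.2 How Large Can the Batch Be?

When $\lambda_2$ is small, $h^\star$ is large and the speedup can grow with the sample budget $N$. We now index schedules by the fraction of data consumed, $s_t=(B_0+\dots+B_{t-1})/N$.

**Assumption 2 (Separated top eigenvalue).** Consider a sequence of problems with $N\to\infty$ such that:

1. The quantities $\sigma>0$ and $V=\sigma^2\operatorname{Tr}\Lambda>0$ are fixed, and $\|y_0\|=O(1)$.
2. The learning rate is $\eta_t=\eta(s_t)$, for a fixed positive $\eta\in C^2[0,1]$ with $\dot\eta<0$ on $(0,1]$.
3. We have $a_0=q_0\eta(0)$ for a fixed $q_0\in(0,\frac12)$, and $\eta(s_\star)=(1-2q_0)\eta(0)$ for some $s_\star<1$.
4. The batch size is $B_t=\lceil\bar B\,b(s_t)\rceil$, for a fixed piecewise Lipschitz $b$ bounded away from zero, and
$$N^{1/2}\ll\bar B\ll N^{3/4},\qquad\lambda_2\ll\bar B^{-1/2}.$$

The time $s_\star$ is when the near turning point reaches the bottom of the valley. Let $\theta(s)=0$ for $s\le s_\star$, and otherwise let

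$$\theta(s)=\frac1{2\sqrt V}\int_{s_\star}^s\sqrt{-\frac{d\eta^2}{dr}}\;dr.$$

**Theorem 2 (Batch size invariance).** *Run population NSGD under Assumption 2. Let $t$ be even, with $s_t$ converging to a continuity point of $b$ in $(s_\star,1]$. Then*

$$\gamma_t=(1+o(1))\sqrt{\frac{(\eta_t^2-\eta_{t+1}^2)B_t}V},\qquad\gamma_{t+1}\to1,\qquad\sum_{j<t}\gamma_j=(1+o(1))\sqrt N\,\theta(s_t),$$

*and*

$$R_t=\sum_{i\ge2}\Big[\lambda_iy_{0,i}^2e^{-2\lambda_i\sqrt N\theta(s_t)}+2\sigma^2\lambda_i^2\int_0^{s_t}\dot\theta(r)^2e^{-2\lambda_i\sqrt N(\theta(s_t)-\theta(r))}dr\Big]+o(N^{-1/2}).\tag{3}$$

*One final unnormalized step of size $1/\lambda_1$ leaves expected excess risk $R_t/2+o(N^{-1/2})$. If instead the learning rate is held at $\eta(0)$, the same batch sizes give $\sum_j\gamma_j=o(\sqrt N)$.*

Neither $\bar B$ nor $b$ appears in (3). Its main term is $O(N^{-1/2})$, and has exactly this order when a fixed share of $\operatorname{Tr}\Lambda$ comes from eigenvalues of order at least $N^{-1/2}$. The factor $2$ in the variance reflects that half of the samples go to short steps.

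A run with $\gamma_t\le2$ needs $\Omega(\sqrt N)$ steps to accumulate the same $\sum_t\gamma_t$. Theorem 2 uses order $N/\bar B$ steps, which can exceed $N^{1/4}$ by an arbitrarily slowly growing factor.

## 5 Discussion and Conclusions

Past the edge of stability, decay and batch ramps play different roles in NSGD. Decay tilts the oscillation and produces long steps, while a ramp removes the noise that would straighten it. This supports the hypothesis of Meterez et al. that a ramp cannot substitute for decay, for a reason their one-dimensional example cannot show. It also shows that ramps remain useful in this regime, provided the decay is kept.

The effect needs an initial asymmetry, and by (2) warmup or a long constant phase reduces it. We treat smooth decay and normalization without memory, so we make no claim about Adam. We report no experiments. Finally, at batch sizes of order $N^{3/4}$ the fixed point of recursion (12) below can lose stability, and we do not describe the dynamics beyond that point.

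## Appendix A: Proofs for Section 4.1

### A.1 Preliminaries

Let $\mathcal F_t$ be the history before batch $t$, and write $g_t=Hu_t+\xi_t$. Then $\mathbb E[\xi_t\mid\mathcal F_t]=0$. The Gaussian fourth-moment formula and the Marcinkiewicz–Zygmund inequality in Hilbert space give, for $k\ge2$,

$$\begin{aligned}
\mathbb E[\xi_{t,i}^2\mid\mathcal F_t]&=\frac{\lambda_i}{B_t}\big(\sigma^2+u_t^\top Hu_t+\lambda_iu_{t,i}^2\big),\\
\mathbb E[\|\xi_t\|^k\mid\mathcal F_t]&\le C_k\Big(\frac{(\sigma^2+u_t^\top Hu_t)\operatorname{Tr}H}{B_t}\Big)^{k/2}.
\end{aligned}\tag{4}$$

Sums over $i$ run over $i\ge2$. Put

$$U_t=\sum_i\lambda_i^2m_{t,i}\le R_t,\qquad D_t=|y_{t+1}-y_t|^2,\qquad\ell_t=\sqrt{\eta_t^2-D_t},\qquad v_t=\mathbb E\xi_{t,1}^2.$$

**Lemma 2 (Top coordinate).** *For sample NSGD, if $|\xi_{t,1}|<a_t<\ell_t$, then $a_{t+1}=\ell_t-a_t$. For population NSGD,*

$$a_{t+1}^2=(\ell_t-a_t)^2+2\ell_ta_t\Big(1-\frac{a_t}{\sqrt{a_t^2+v_t}}\Big),$$

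*and the last term lies in $[0,\ell_tv_t/a_t]$.*

*Proof.* In both cases $|x_{t+1}-x_t|=\ell_t$. In the first case the move is directed toward zero and crosses it. In the second, $a_{t+1}^2=a_t^2-2\gamma_ta_t^2+\ell_t^2$ and $\ell_t^2=\gamma_t^2(a_t^2+v_t)$. The final bound follows from $1-(1+r)^{-1/2}\le r/2$. ∎

The next lemma provides a corrector, in the sense of the perturbed test function method (Kushner, 1984). It lets us handle coordinates that have not reached stationarity.

Let $\gamma=1/q$, $\gamma'=1/(1-q)$, $h=\bar h(q)$ and $\mu=\lambda(1-\lambda)$. Then $\gamma+\gamma'=\gamma\gamma'=2h$ and $\gamma-\gamma'=2h(1-2q)$. Hence

$$(1-\gamma\lambda)(1-\gamma'\lambda)=1-2h\mu,\qquad\gamma^2-\gamma'^2(1-\gamma\lambda)^2=4h^2(1-\lambda)(1-2q+\lambda).\tag{5}$$

**Lemma 3 (Corrector).** *Let $h\mu<1$, and let $y,\xi,\xi'$ be real random variables, pairwise orthogonal in $L^2$. Set*

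$$e=\gamma(\lambda y+\xi),\qquad e'=\gamma'(\lambda(y-e)+\xi'),\qquad y^\circ=y-e-e',\qquad\phi=\frac{h\lambda(1-2q+\lambda)}{1-h\mu}.$$

*Then*

$$\mathbb E\big[e^2-e'^2+\phi\,((y^\circ)^2-y^2)\big]=\frac{\gamma^2(1-\gamma'\lambda)\,\mathbb E\xi^2-\gamma'^2(1-\gamma\lambda)\,\mathbb E\xi'^2}{1-h\mu}.$$

*If $\mathbb E\xi^2=\lambda(\sigma^2+q^2\eta^2)/B$ and $\mathbb E\xi'^2=\lambda(\sigma^2+(1-q)^2\eta^2)/B$, this equals*

$$\frac{1-2q}B\cdot\frac{4h^2\sigma^2\mu+2h\eta^2\lambda^2}{1-h\mu}.$$

*Proof.* By (5), the coefficient of $\mathbb Ey^2$ is
$$4h^2\lambda^2(1-\lambda)(1-2q+\lambda)-4h\mu(1-h\mu)\phi=0.$$
The coefficient of $\gamma'^2\mathbb E\xi'^2$ is $\phi-1=-(1-\gamma\lambda)/(1-h\mu)$, because $2h(1-q)=\gamma$. The coefficient of $\gamma^2\mathbb E\xi^2$ is

$$1-\gamma'^2\lambda^2+\phi(1-\gamma'\lambda)^2=(1-\gamma'\lambda)\big[2+(\phi-1)(1-\gamma'\lambda)\big]=\frac{1-\gamma'\lambda}{1-h\mu}.$$

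With the stated variances, the numerator is $\lambda(\gamma-\gamma')\,[2h\sigma^2(1-\lambda)+\eta^2\lambda]/B$. ∎

### A.2 Proofs of Main Statements

**Proof of Theorem 1.** Constants depend only on $K$. Let $\varepsilon=T^{-1/4}$ and $q_t=a_t/\eta_t$. We have $\bar h'=-2\bar h^2(1-2q)$ and $(1-2q)^2=1-2/\bar h$. Therefore $h(s)=\bar h(q(s))$, where $q(0)=q_0$ and

$$\dot q=f(s,q):=\frac{1-2q}{4\eta^2}\Big(\frac{d\eta^2}{ds}+\frac{\Psi(\bar h(q),\eta)}b\Big).$$

Let $Q$ be the interval on which $\bar h\le2K$ and $\bar h/h^\star\le1-1/(2K)$. The path $q(s)$ stays a constant distance inside $Q$, and $f$ is Lipschitz on $[0,\bar s]\times Q$.

We will choose a small constant $\rho$ and a large constant $A$. Let $\tau$ be the first even time $t$ at which

$$t>\bar sT-2,\quad\text{or}\quad q_t\notin Q,\quad\text{or}\quad R_t>\rho,\quad\text{or}\quad\sum_{j<t,\ j\text{ even}}U_j>A.$$

Since $|u_{t+1}-u_t|=\eta_t$, the risk is bounded at all times before $\tau$. We may therefore assume that

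$$\max_{t<\tau}|\xi_t|\le\varepsilon,\qquad\sum_{t<\tau}|\xi_t|^2\le C.\tag{6}$$

For population NSGD this follows directly from (4). For sample NSGD it fails with probability $O(1/T)$. Indeed, (4) with $k=8$ bounds each conditional probability of $|\xi_t|>\varepsilon$ by $O(T^{-2})$. The conditional means of the $|\xi_t|^2$ sum to $O(1)$, and their conditional variances sum to $O(1/T)$.

*Step 1: one pair of steps.* Fix an even $t<\tau$. Write $q=q_t$ and $\eta=\eta_t$, take $\gamma,\gamma',h$ as in (5), and set

$$W_t=U_t+|\xi_t|^2+|\xi_{t+1}|^2+\tfrac1T,\qquad\omega_t=U_t+|\xi_t|+|\xi_{t+1}|+\tfrac1T.$$

Then $\omega_t\le U_t+3\varepsilon$ and $\omega_t\le C\sqrt{W_t}$.

We have $|g_t|=a_t+O(\omega_t)$ and $D_t+U_{t+1}=O(W_t)$. For small $\rho$, Lemma 2 gives $a_{t+1}=(1-q)\eta+O(W_t)$. Repeating this at time $t+1$ gives $D_{t+1}=O(W_t)$ and

$$|\gamma_t-\gamma|+|\gamma_{t+1}-\gamma'|=O(\omega_t),\qquad|q_{t+2}-q|=O(W_t).\tag{7}$$

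Expanding Lemma 2 one order further, for $j=t$ and $j=t+1$,

$$a_j+a_{j+1}=\eta_j-\frac{D_j-2\iota hv_j}{2\eta}+O(W_t^2).$$

In the population case $v_j=(\sigma^2+2a_j^2+R_j)/B_j$, and $R_{t+1}=O(R_t+\varepsilon^2)$. Subtracting the two relations and dividing by the learning rate yields

$$q_{t+2}-q=(1-2q)\Big(\frac{\dot\eta}{T\eta}+\frac{2\iota h}{Tb}\Big)+\frac{D_t-D_{t+1}}{2\eta^2}+O\big((R_t+\varepsilon)W_t\big).\tag{8}$$

*Step 2: freezing the steps.* Define vectors $e,e',y^\circ$ coordinatewise as in Lemma 3, using $y_t$ and the actual noises $\xi_t,\xi_{t+1}$. By (7), the vectors $e$ and $e'$ differ from $y_t-y_{t+1}$ and $y_{t+1}-y_{t+2}$ by $O(\omega_t\sqrt{W_t})$. Also $|e|$, $|e'|$, $|\Lambda y^\circ|$ and $|\Lambda y_{t+2}|$ are $O(\sqrt{W_t})$. So for $\mathcal F_t$-measurable coefficients $\psi_i=O(\lambda_i)$,

$$D_t-D_{t+1}=|e|^2-|e'|^2+O(\omega_tW_t),\qquad\sum_i\psi_im_{t+2,i}=\sum_i\psi_i|y_i^\circ|^2+O(\omega_tW_t).\tag{9}$$

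In the sample case, we replace the main terms on the right by their conditional means given $\mathcal F_t$. Each such term is $\mathcal F_t$-measurable up to $O(n\sqrt{U_t}+n^2)$, where $n=|\xi_t|+|\xi_{t+1}|$. Its conditional variance is therefore $O(U_t/T+T^{-2})$.

The replacement errors form a martingale stopped at $\tau$, with variance $O((A+1)/T)$. We use three such martingales below. By Doob's inequality, all three stay within $\varepsilon$ with probability $1-O((A+1)T^{-1/2})$, and we work on this event. In the population case the terms are already expectations, and the martingales vanish.

*Step 3: $R_t$ stays small.* On $Q$ we have $1-(1-2h\mu_i)^2=4h\mu_i(1-h\mu_i)\ge2c\lambda_i$ for a constant $c>0$. Apply (9) with $\psi_i=\lambda_i$. The error satisfies
$$\omega_tW_t\le(\rho+3\varepsilon^2)U_t+3\varepsilon W_t,$$
and for small $\rho$ its first part is absorbed by the contraction. Hence

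$$R_{t+2}\le R_t-cU_t+C/T+Z_{t+2}-Z_t,\qquad\max_{t\le\tau}|Z_t|\le C(A+1)\varepsilon,\tag{10}$$

where $Z$ collects the martingale and the terms $C\varepsilon W_t$. Summing (10) shows that, for large $T$, the sum of $U_t$ over even $t<\tau$ is bounded by a constant independent of $A$. Fix $A$ above this constant. The last stopping condition then cannot occur, and $\sum_tW_t\le C$.

Let $R_t^{\rm lo}$ be the part of $R_t$ with $\lambda_i\le\varepsilon^2$. On these coordinates, $|\Lambda y^\circ|$ and $|\Lambda y_{t+2}|$ are $O(\varepsilon)$. The error in (9) for $R^{\rm lo}$ thus improves to $O(\varepsilon\omega_t\sqrt{W_t})=O(\varepsilon W_t)$. The noise adds $O(\varepsilon^2/T)$ per pair in conditional mean. Therefore
$$R_t^{\rm lo}\le r:=R_0+C\varepsilon.$$

If $R_t\ge r+\varepsilon$, then $U_t\ge\varepsilon^3$, and the drift $-cU_t+C/T$ in (10) is negative. Summing (10) from the last time at which $R_t<r+\varepsilon$ gives

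$$R_t\le R_0+C\varepsilon\qquad\text{for even }t\le\tau.\tag{11}$$

*Step 4: the averaged equation.* Let $\phi_i(q)$ be the coefficient of Lemma 3 at $\lambda=\lambda_i$. Both $\phi_i$ and $\phi_i'$ are $O(\lambda_i)$ on a neighborhood of $Q$. Define

$$\hat q_t=q_t+\frac1{2\eta_t^2}\sum_i\phi_i(q_t)m_{t,i}=q_t+O(R_t).$$

By (7), the change in the coefficients from $t$ to $t+2$ contributes $O(R_{t+2}W_t)$.

By (4) and Step 1, the variances of $\xi_{t,i}$ and $\xi_{t+1,i}$ are those of Lemma 3 with $B=Tb$, up to $O(\lambda_i(R_t+\varepsilon)/T)$. In the sample case these variances are conditional on $\mathcal F_t$, and the event $|\xi_t|>\varepsilon$ contributes only $O(\lambda_iT^{-3})$. Combining (8), (9), (11) and Lemma 3,

$$\hat q_{t+2}-\hat q_t=\frac2Tf(t/T,q_t)+M_{t+2}-M_t+O\big((R_0+\varepsilon)W_t\big),$$

where $M$ is the third martingale. Summing and applying the discrete Grönwall inequality gives
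$$|q_t-q(t/T)|\le C(R_0+\varepsilon)\qquad\text{for even }t\le\tau.$$

For small $R_0$ and large $T$, it follows that $q_\tau\in Q$ and $R_\tau\le\rho$. So $\tau>\bar sT-2$. Finally, (7) gives $h_t=\bar h(q_t)+O(R_t+\varepsilon)$. ∎

For Corollary 1 we need the noiseless map $F(u)=u-\eta_0Hu/\|Hu\|$. Theorem 3.1 of Arora, Li and Panigrahi (2022) states the following for positive definite $H$ with a simple top eigenvalue. If the top coordinate of $F^t(u_0)$ never vanishes, then for some $q\in(0,1)$ the even and odd iterates converge to $\pm(q\eta_0,0)$ and $\mp((1-q)\eta_0,0)$.

**Lemma 4 (Generic cycles).** *For almost every $u_0$, this limit exists and satisfies $2<\bar h(q)<h^\star$.*

*Proof.* Rescale so that $\eta_0=1$. The map $F$ is analytic on the connected set $\mathbb R^d\setminus\{0\}$, and its Jacobian determinant tends to $1$ at infinity. The determinant is therefore nonzero almost everywhere, so preimages of null sets are null. In particular, for almost every $u_0$ no coordinate ever vanishes.

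*Lower bound.* Near $(\frac12,0)$ we have
$$F^2(x,y)=\big(x+O(\|y\|^2),\ P(x,y)y\big),\qquad P(\tfrac12,0)=(I-2\Lambda)^2.$$
This form persists on a complex neighborhood on which $\sup\|P\|<1$. On a smaller neighborhood, the first coordinate of $F^{2n}$ converges uniformly to a holomorphic function that equals $x$ when $y=0$. This function is not constant, so it equals $\frac12$ only on a null set of real points. Taking preimages shows that $q\ne\frac12$ almost everywhere.

*Upper bound.* Suppose that $h=\bar h(q)\ge h^\star$, and consider the parity of $t$ along which $a_t\to q<\frac12$, relabelling $q$ if necessary. Let $\lambda=\lambda_i$ maximize $\mu_i$. Since $h\mu_i\ge1$, we have $q<\lambda<1-q$.

For large $t$, the second identity in (5) gives $D_t-D_{t+1}\ge cU_t$. By Lemma 2,
$$a_{t+2}-a_t=\sqrt{1-D_{t+1}}-\sqrt{1-D_t}\ge cU_t/2.$$
Thus $a_t\le q$ and $\sum U_t<\infty$ along this parity. Moreover $1/\gamma_t\le q+CU_t$ and $1/\gamma_{t+1}\ge a_{t+1}\ge1-q-CU_t$. The two-step multiplier of coordinate $i$ therefore has modulus

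$$(\gamma_t\lambda-1)(1-\gamma_{t+1}\lambda)\ge2h\mu_i-1-CU_t\ge1-CU_t.$$

This coordinate never vanishes, so it cannot tend to zero. That contradicts convergence to the cycle. ∎

**Proof of Corollary 1.** Take $h(0)=\bar h(q)$, with $q$ from Lemma 4. Fix an even $t_0$. By (4) and induction, $u_{t_0}\to F^{t_0}(u_0)$ as $T\to\infty$, in probability for sample NSGD and in mean square for population NSGD.

Apply Theorem 1 from time $t_0$. Its proof allows a random starting point, by conditioning in the sample case and because only second moments are used in the population case. For large $t_0$, the quantity $R_{t_0}$ is arbitrarily small and $q_{t_0}$ is arbitrarily close to $q$. The first claim follows from continuous dependence of (2) on its data.

For geometric profiles, use $\lambda_i^2\le\mu_i/(1-\lambda_2)$ to write (2) as

$$\dot h=h(h-2)\Big(\log\alpha-\big(1+O(\eta^2)\big)\frac{\sigma^2G(h)}{\eta^2b}\Big),$$

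uniformly in $h\in[2,h^\star)$. Here $\eta\to0$ and $\eta^2b=\eta_0^2b_0(\beta/\alpha^2)^s$.

Let $h_\infty$ be the claimed limit, and fix $\epsilon>0$. For large $s$, the bracket is below a negative constant when $h\ge h_\infty+\epsilon$, and above a positive constant when $2\le h\le h_\infty-\epsilon$. Since $2<h(s)<h^\star$ at every finite time, $h(s)\to h_\infty$. ∎

## Appendix B: Proof of Theorem 2

Put $\delta=\bar B/N$ and $\zeta=\sqrt N/\bar B$. The run has $O(1/\delta)$ steps, and Assumption 2 gives

$$\delta\ll\zeta\ll1,\qquad1/\bar B=\zeta^2\delta,\qquad\lambda_2\ll\zeta\sqrt\delta.$$

On $[s_\star/2,1]$ define

$$a^\star(s)=\frac{\zeta\sqrt V\,\eta(s)}{b(s)\sqrt{-d\eta^2/ds}},$$

which is of order $\zeta$. Let $c_0\zeta=\frac12\inf a^\star$. We show by induction that $c_0\zeta\le a_t\le\eta_t/2$ at even times. All $o(\cdot)$ terms are uniform in $t$.

*Step 1: the other coordinates.* As long as $\gamma_j=O(1/\zeta)$, $a_j=O(1)$ and $R_j\le1$, we have $\gamma_j\lambda_2=o(1)$ and $\gamma_j/B_j=O(N^{-1/2})$. By (4),

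$$m_{j+1,i}\le(1-\gamma_j\lambda_i)m_{j,i}+\gamma_j\lambda_i\,CN^{-1/2}.$$

Hence $m_{j,i}\le y_{0,i}^2+CN^{-1/2}$. It follows that $R_j=o(1)$ and
$$U_j=O(\lambda_2^2+\lambda_2N^{-1/2})=o(1/\bar B).$$
The coordinates $i\ge2$ therefore contribute $(V+a_j^2\operatorname{Tr}\Lambda+o(1))/B_j$ to $|g_j|^2$. Also $v_j=O(\zeta^2\delta)$.

*Step 2: the top coordinate.* At an even time satisfying the induction hypothesis, $|g_t|^2=a_t^2(1+O(\delta))$. So $\gamma_t=O(1/\zeta)$ and

$$D_t=\frac{\eta_t^2V}{B_ta_t^2}+o(\delta)=O(\delta).$$

Since $\ell_t-a_t$ is bounded below, Lemma 2 gives $a_{t+1}=\ell_t-a_t+O(\zeta\delta)$. Thus $a_{t+1}$ and $\gamma_{t+1}$ are of order one, and $D_{t+1}=o(\delta)$. This maintains the conditions of Step 1.

Next, $\ell_{t+1}-a_{t+1}=a_t+O(\delta)\ge c_0\zeta/2$. Lemma 2 now gives $a_{t+2}=\ell_{t+1}-a_{t+1}+O(\zeta\delta)$. Combining the two steps,

$$a_{t+2}=a_t-(\eta_t-\eta_{t+1})+\frac{\eta_tV}{2B_ta_t^2}+o(\delta).\tag{12}$$

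*Step 3: convergence to $a^\star$.* While $a_t\ge\sqrt\zeta$, the fraction in (12) is $o(\delta)$. Summation gives
$$a_t=\tfrac12\big(\eta_t-\eta(s_\star)\big)+o(1).$$
So $a_t$ first falls below $\sqrt\zeta$ when $s_t=s_\star+o(1)$. From then on, writing $a_t^\star=a^\star(s_t)$, equation (12) reads

$$a_{t+2}=a_t-(\eta_t-\eta_{t+1})\big(1-(a_t^\star/a_t)^2\big)+o(\delta),$$

and $\eta_t-\eta_{t+1}$ is of order $\delta$.

Each increment of $a_t$ is $O(\delta)=o(\zeta)$, and it is positive when $a_t\le\frac34\inf a^\star$. This preserves the lower bound of the induction.

Between jumps of $b$, the target $a_t^\star$ moves by $O(\zeta\delta)$ per step. Fix $\epsilon>0$. Whenever $|a_t-a_t^\star|\ge\epsilon a_t^\star$, this distance decreases by at least $c\epsilon\delta$ per pair. Hence $a_t$ enters the band $(1\pm2\epsilon)a_t^\star$ within a data fraction $O(\sqrt\zeta/\epsilon)$. It stays there until the next jump of $b$, after which the argument repeats. In particular $a_t=o(1)$ throughout this phase, which closes the induction.

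Call $s_\star$ and the jumps of $b$ *exceptional points*. Outside fixed neighborhoods of these points, for even $j$, we have shown that $\gamma_j,\gamma_{j+1}=O(1)$ before $s_\star$, while after $s_\star$

$$\gamma_j=(1+o(1))\frac{\eta_j}{a_j^\star}=(1+o(1))\frac{2B_j\dot\theta(s_j)}{\sqrt N},\qquad\gamma_{j+1}=1+o(1).\tag{13}$$

The $\epsilon$-neighborhoods of the exceptional points contribute $O(\epsilon/(\zeta\delta))=O(\epsilon\sqrt N)$ to $\sum_j\gamma_j$. Letting $\epsilon\to0$ proves the three claims about the steps.

*Step 4: the risk.* Fix a coordinate $i$, and put

$$\kappa=\lambda_i\sqrt N,\qquad P_j=\prod_{j\le l<t}(1-\gamma_l\lambda_i)^2,\qquad P(r)=e^{-2\kappa(\theta(s_t)-\theta(r))}.$$

Uniformly in $i$ and in even $j<t$, we have $\log P_j=(1+o(1))\log P(s_j)$. This follows from (13) when $s_j$ is near $s_t$, and from the estimate on cumulative steps otherwise. Hence $P_j-P(s_j)=o(1)$ uniformly. Since $\theta(s_t)$ is bounded below, also $\kappa(P_0-P(0))=o(1)$ uniformly.

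Unrolling the second moments gives

$$m_{t,i}=P_0y_{0,i}^2+N^{-1/2}\sum_{j<t}\chi_j\,\gamma_j\lambda_iP_{j+1},\qquad\chi_j=\frac{\sqrt N\gamma_j}{B_j}\big(\sigma^2+a_j^2+o(1)\big).$$

Because $\|y_0\|=O(1)$, the first term yields the bias in (3) up to $o(N^{-1/2})$.

In the second term, the weights $\gamma_j\lambda_iP_{j+1}$ are at most $P_{j+1}-P_j$, so they sum to at most one. Also $\chi_j=O(1)$. There are three kinds of steps.

- Steps within $\epsilon$ of an exceptional point have total weight $O(\epsilon\kappa e^{-c\kappa})=O(\epsilon)$, because these points lie a fixed distance before $s_t$. The same bound holds for their increments of $P_j$.
- Among the remaining steps, those that are odd or precede $s_\star$ have $\chi_j=o(1)$.
- For the rest, (13) gives $\chi_j=2\sigma^2\dot\theta(s_j)+o(1)$ and $P_{j+2}-P_j=(2+o(1))\gamma_j\lambda_iP_{j+1}$.

Letting $\epsilon\to0$, we obtain, uniformly in $i$,

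$$\sum_{j<t}\chi_j\gamma_j\lambda_iP_{j+1}=\sigma^2\sum_{j<t,\ j\text{ even}}\dot\theta(s_j)(P_{j+2}-P_j)+o(1)=\sigma^2\int_0^{s_t}\dot\theta\,dP+o(1).$$

The last equality follows by summation by parts. It uses that $\dot\theta$ has bounded variation, that $P_j-P(s_j)=o(1)$, and that each increment of $P$ is $O(\lambda_2/\zeta)=o(1)$. Multiplying by $\lambda_iN^{-1/2}$ and summing over $i$ gives the variance in (3).

*Step 5: the remaining claims.* A final step of size one replaces $a_t^2$ by $v_t=O(1/\bar B)$, and changes $R_t$ by $O(U_t+1/\bar B)$. Both quantities are $o(N^{-1/2})$.

If the learning rate is constant, Steps 1 and 2 still apply, and (12) gives $a_t=a_0+o(1)$ at all even times. Then $\gamma_j=O(1)$ throughout, so $\sum_j\gamma_j=O(N/\bar B)=o(\sqrt N)$. ∎
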